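\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\spec}{\mathbf{X}}
\newcommand{\leqp}{\leqslant_{+}}
\newcommand{\nrank}{\mathrm{R}_{+}}
\newcommand{\nsub}{\mathrm{Q}_{+}}
\newcommand{\arank}{\widetilde{\mathrm{R}}_{+}}
\newcommand{\asub}{\widetilde{\mathrm{Q}}_{+}}

\title{A Short Proof of the Duality Theorem for the\\ Asymptotic Nonnegative Rank and Subrank of Matrices}
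\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Chee, Le and Ta: the \emph{asymptotic nonnegative rank} and the \emph{asymptotic nonnegative subrank} of any nonnegative matrix are the largest and the smallest value that a point of the asymptotic spectrum takes on it. The original proof rests on Strassen's spectral theorem, which we do not use. We start instead from the fact that the nonnegative rank and subrank are additive under direct sums. Kronecker multiplication acts on the compact set of normalized additive monotone functions, and we show that the required spectral points are extreme points of the intersection of the images of this action.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The nonnegative rank $\nrank(A)$ of a nonnegative matrix $A$ is the least number of nonnegative rank-one matrices that add up to $A$. It measures the size of extended formulations of polytopes~\cite{Yan91} and gives lower bounds in communication complexity~\cite{LS09}. Its rate of growth along the Kronecker powers of $A$ is the asymptotic nonnegative rank. When $A$ is a joint distribution, the logarithm of this rate is the exact R\'enyi common information of order zero~\cite{YT20}.

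In~\cite[Theorem 3.7]{CLT23}, Chee, Le and Ta characterized this rate as a maximum over the asymptotic spectrum of nonnegative matrices, and the corresponding rate for the nonnegative subrank as a minimum over the same set. The difficult part of their theorem is the existence of spectral points that attain the two rates, and they obtain it from the spectral theorem of Strassen~\cite{Str88}. Our purpose is to produce these points directly.

\subsection{Notations and Definitions}
\label{subsec:notation}

Let $\M$ be the set of nonnegative real matrices of all sizes, with the direct sum $\oplus$ and the Kronecker product $\otimes$. We write $\id_n$ for the $n\times n$ identity matrix, with the conventions $\id_0=(0)$ and $A^{\otimes 0}=\id_1$. The preorder $\leqp$ on $\M$ is defined by
\[
A\leqp B \quad\Longleftrightarrow\quad A=XBY^{\top}\ \text{ for some } X,Y\in\M .
\]
We need three immediate properties of it.
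\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Matrices that differ by permutations of rows and columns are $\leqp$ each other. Up to such permutations, $\otimes$ is commutative and distributes over $\oplus$.
\item\label{P2} If $A\leqp B$ and $A'\leqp B'$, then $A\otimes A'\leqp B\otimes B'$ (use $X\otimes X'$ and $Y\otimes Y'$).
\item\label{P3} If $A$ has $r$ rows, then $A\leqp\id_r$. If $A\neq0$, then $\id_1\leqp A$ (select a positive entry and rescale it).
\end{enumerate}

\paragraph{Asymptotic nonnegative rank and subrank}
In terms of $\leqp$, the nonnegative rank and the \emph{nonnegative subrank} are
\[
\nrank(A)=\min\{r\geq0: A\leqp\id_r\},\qquad \nsub(A)=\max\{q\geq0:\id_q\leqp A\}.
\]
The maximum exists because $q$ cannot exceed the ordinary rank of $A$. By~\ref{P2}, $\nrank$ is submultiplicative and $\nsub$ is supermultiplicative, so Fekete's lemma gives the limits
\[
\arank(A)=\lim_{n\to\infty}\nrank(A^{\otimes n})^{1/n},\qquad
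\asub(A)=\lim_{n\to\infty}\nsub(A^{\otimes n})^{1/n}.
\]

\paragraph{Asymptotic spectrum}
A \emph{spectral point} is a function $\phi:\M\to\RR_{\geq0}$ that is
\begin{enumerate}[label=(\roman*)]
\item \emph{normalized}: $\phi(\id_1)=1$;
\item \emph{monotone}: $\phi(A)\leq\phi(B)$ whenever $A\leqp B$;
\item \emph{additive}: $\phi(A\oplus B)=\phi(A)+\phi(B)$;
\item \emph{multiplicative}: $\phi(A\otimes B)=\phi(A)\phi(B)$.
\end{enumerate}
The \emph{asymptotic spectrum} $\spec$ is the set of all spectral points. In~\cite{CLT23}, these functions are defined on a quotient $\M_+$ of $\M$, obtained by allowing padding with zeros and multiplication by nonnegative matrices with nonnegative inverses. Matrices identified in this way are $\leqp$ each other, so a monotone function takes the same value on them. Hence $\spec$ is the set denoted there by $\spec(\M_+,\leqp)$.

\subsection{Earlier proofs of the duality}
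\label{subsec:earlier}

The proof in~\cite{CLT23} verifies that $\M_+$ is a semiring with a Strassen preorder and then applies the spectral theorem. The version used there assumes that $\id_2\leqp A^{\otimes k}$ for some $k$. The authors therefore apply it to $A\oplus A$, and they return to $A$ by proving that $\nrank$ and $\nsub$ are additive.

The spectral theorem itself has several proofs. Strassen~\cite{Str88} derived it from the Kadison--Dubois representation theorem. The standard direct proof is that of Zuiddam~\cite[Chapter 2]{Zui18}, in the spirit of Becker and Schwartz~\cite{BS83}; see also~\cite[Section 3]{WZ26} and the notes of Schrijver~\cite{Sch}. It passes to the asymptotic preorder, establishes closure and cancellation properties for it, extends it to a maximal preorder, shows that a maximal preorder is total, and builds a homomorphism from the total preorder. The formulas for rank and subrank are then deduced in a further step.

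The closest proof to ours is that of Fritz~\cite{Fri21}, which covers a larger class of semirings. It passes to a semifield and then to an ordered vector space, separates by the Hahn--Banach theorem, and uses division by $1+a$ to show that extreme monotone functionals are multiplicative. The result is an inequality involving an auxiliary factor, which is finally converted into an inequality between large powers.

\subsection{Contribution}

We use the additivity of $\nrank$ and $\nsub$ at the beginning of the argument, rather than at the end.
\begin{enumerate}[leftmargin=*]
\item We give a new proof (Theorem~\ref{thm:duality}) that, for every nonnegative matrix $A$,
\[
\arank(A)=\max_{\phi\in\spec}\phi(A)\qquad\text{and}\qquad\asub(A)=\min_{\phi\in\spec}\phi(A).
\]
The proof consists of an intersection of compact sets, a convex combination of two terms and a telescoping product. It uses no preorder on matrices other than $\leqp$, no cancellation lemma, no formal differences or fractions, and no separation or fixed point theorem. The two formulas are obtained together, and the condition $\id_2\leqp A^{\otimes k}$ never arises.
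\item The same proof shows that the optimal spectral points can be taken to be pointwise limits of ratios of nonnegative ranks, respectively subranks (Corollary~\ref{cor:ratios}).
\end{enumerate}

Several ingredients are known. Lemma~\ref{lem:additive} is due to~\cite{CLT23}, and Lemma~\ref{lem:extreme} is the usual first step of the Krein--Milman theorem; we prove both in a few lines. The normalized maps $T_C$ of Section~\ref{subsec:core} are a familiar device in the theory of positive operators~\cite{KR48}, and intersecting the images of a compact space is standard in topological dynamics. The idea of proving that an extreme functional is multiplicative by splitting it into functionals $x\mapsto f(cx)/f(c)$ is classical; see~\cite{BLP66}, the Kerov--Vershik ring theorem as presented in~\cite{GO06}, and~\cite{Fri21}. What we add is that the intersection of the images provides the division that this splitting needs (Lemma~\ref{lem:core}), while it still detects both asymptotic quantities (Proposition~\ref{prop:growth}).

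The proofs of the spectral theorem cited above apply to general semirings. Ours relies on additivity, which fails for tensor rank~\cite{Shi19}, and we do not claim to reprove Strassen's theorem in that generality.

\paragraph{Organization}
Section~\ref{sec:states} contains the two preliminary lemmas. The duality theorem is proved in Section~\ref{sec:duality}. In Section~\ref{sec:points}, we describe the spectral points that the proof produces.

\section{States and extreme points}
\label{sec:states}

In this section, we drop multiplicativity from the definition of a spectral point.

\begin{definition}
A \emph{state} is a normalized, monotone and additive function $f:\M\to\RR_{\geq0}$. We denote by $K$ the set of all states, with the topology of pointwise convergence.
\end{definition}

A state $f$ vanishes on every zero matrix $Z$, because $Z\oplus Z\leqp Z$. It satisfies $f(\id_n)=n$ by additivity, and thus, by monotonicity,
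\begin{equation}
\label{eq:sandwich}
\nsub(A)\leq f(A)\leq\nrank(A)\qquad\text{for all }A\in\M .
\end{equation}
The conditions that define a state are closed. So $K$ is a closed subset of $\prod_{A\in\M}[0,\nrank(A)]$, and it is compact by Tychonoff's theorem. The two bounds in~\eqref{eq:sandwich} are themselves elements of $K$.

\begin{lemma}[{cf.~\cite[Theorem 3.9 and Appendix A]{CLT23}}]
\label{lem:additive}
The functions $\nrank$ and $\nsub$ are states.
\end{lemma}
\begin{proof}
Both are normalized, and both are monotone because $\leqp$ is transitive. We check additivity.

Decompositions of $A$ and $B$ into nonnegative rank-one terms combine into one of $A\oplus B$. Conversely, each term in such a decomposition of $A\oplus B$ vanishes on the off-diagonal blocks. Its support is a rectangle, so it lies in a single diagonal block. The terms therefore split into decompositions of $A$ and $B$, and $\nrank$ is additive.

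An \emph{induced matching} of $A$ is a list of positions $(a_1,b_1),\dots,(a_q,b_q)$ such that $A_{a_i,b_j}>0$ exactly when $i=j$. Selecting these rows and columns and rescaling gives $\id_q\leqp A$. Conversely, let $\id_q=XAY^\top$ with $X,Y\in\M$, and choose a positive term $X_{i,a_i}A_{a_i,b_i}Y_{i,b_i}$ in each diagonal entry of this product. For $i\neq j$ we have $X_{i,a_i}A_{a_i,b_j}Y_{j,b_j}\leq(\id_q)_{i,j}=0$, so $A_{a_i,b_j}=0$. Thus $\nsub(A)$ is the largest size of an induced matching of $A$. The induced matchings of $A\oplus B$ are exactly the unions of one from each block, so $\nsub$ is additive.
\end{proof}

Let $L$ be a subset, not necessarily convex, of a real vector space. A point $x\in L$ is \emph{extreme} if $x=ty+(1-t)z$ with $y,z\in L$ and $0<t<1$ implies $y=z=x$.

\begin{lemma}
\label{lem:extreme}
On a nonempty compact subset $L$ of a product space $\RR^J$, each coordinate attains its maximum and its minimum at extreme points.
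\end{lemma}
\begin{proof}
We maximize lexicographically. Well-order $J$ with the given coordinate first, and recursively let $L_j$ be the set of maximizers of coordinate $j$ on $L\cap\bigcap_{i<j}L_i$. A chain of nonempty compact sets has nonempty compact intersection, so every $L_j$ is nonempty and compact, and some $x$ lies in all of them. Let $x=ty+(1-t)z$ as above. If $y,z\in L_i$ for all $i<j$, then $y_j,z_j\leq x_j$, which forces $y_j=z_j=x_j$ and $y,z\in L_j$. By induction, $y=z=x$. For the minimum, replace $L$ by $-L$.
\end{proof}

\section{The core of the set of states and duality}
\label{sec:duality}

\subsection{Shifts and the core}
\label{subsec:core}

For a nonzero $C\in\M$, define the \emph{shift} $T_Cf$ of a state $f$ by
\[
(T_Cf)(A)=\frac{f(C\otimes A)}{f(C)} .
\]
The denominator is at least $1$ by~\ref{P3}, and $T_Cf$ is a state by~\ref{P1} and~\ref{P2}. Hence $T_C:K\to K$ is a continuous map, and its image $K_C=T_C(K)$ is nonempty and compact. We define the \emph{core} of $K$ as
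\[
K_\infty=\bigcap_{C\neq0}K_C .
\]
For nonzero $C$ and $D$, the definition and~\ref{P1} give $T_{C\otimes D}=T_DT_C=T_CT_D$, and therefore
\begin{equation}
\label{eq:directed}
K_{C\otimes D}=T_D(K_C)\subseteq K_C\cap K_D .
\end{equation}

\begin{lemma}
\label{lem:core}
The core is compact and has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{core:meet} A closed set $F\subseteq K$ that meets every $K_C$ also meets $K_\infty$. In particular, $K_\infty\neq\emptyset$.
\item\label{core:onto} $T_D(K_\infty)=K_\infty$ for every nonzero $D\in\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The core is an intersection of compact sets. By~\eqref{eq:directed}, the compact sets $F\cap K_C$ have the finite intersection property, which proves~\ref{core:meet}.

The inclusion $T_D(K_\infty)\subseteq K_\infty$ follows from~\eqref{eq:directed}. Conversely, let $f\in K_\infty$. For every $C\neq0$ we have $f\in K_{C\otimes D}=T_D(K_C)$, so the closed set $\{g\in K:T_Dg=f\}$ meets $K_C$. By~\ref{core:meet}, it meets $K_\infty$.
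\end{proof}

\subsection{Duality for the asymptotic nonnegative rank and subrank}

\begin{theorem}[{\cite[Theorem 3.7]{CLT23}}]
\label{thm:duality}
Every nonnegative matrix $A$ satisfies
\[
\arank(A)=\max_{\phi\in\spec}\phi(A)\qquad\text{and}\qquad\asub(A)=\min_{\phi\in\spec}\phi(A).
\]
\end{theorem}

We derive the theorem from two propositions about the core. The first one supplies spectral points.

\begin{proposition}
\label{prop:multiplicative}
Every extreme point of $K_\infty$ is a spectral point.
\end{proposition}
\begin{proof}
Let $\phi$ be extreme and let $B\in\M$ be nonzero. By Lemma~\ref{lem:core}\ref{core:onto}, there is $g\in K_\infty$ with $\phi=T_{\id_1\oplus B}\,g$, and $T_Bg$ lies in $K_\infty$ as well. Since $g$ is additive,
\[
\phi=\frac{1}{1+g(B)}\,g+\frac{g(B)}{1+g(B)}\,T_Bg .
\]
Both weights are positive, so $g=T_Bg=\phi$. Thus $T_B\phi=\phi$, which says that $\phi(B\otimes A)=\phi(B)\phi(A)$ for all $A\in\M$. If $B=0$, both sides of this identity vanish.
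\end{proof}

The second one shows that the core is large enough.

\begin{proposition}
\label{prop:growth}
For every nonzero $A\in\M$,
\[
\max_{h\in K_\infty}h(A)\geq\arank(A)\qquad\text{and}\qquad\min_{h\in K_\infty}h(A)\leq\asub(A).
\]
\end{proposition}
\begin{proof}
Fix a nonzero $C\in\M$ with $r$ rows, and let $m$ and $M$ be the minimum and the maximum of $h(A)$ over $h\in K_C$. For every $f\in K$ and $n\geq1$,
\[
\frac{f(C\otimes A^{\otimes n})}{f(C)}=\prod_{k=0}^{n-1}\bigl(T_{C\otimes A^{\otimes k}}f\bigr)(A)\in[m^n,M^n],
\]
because the product telescopes and each state $T_{C\otimes A^{\otimes k}}f$ lies in $K_C$ by~\eqref{eq:directed}. From $\id_1\leqp C\leqp\id_r$, property~\ref{P2} and additivity, we get $1\leq f(C)\leq r$ and $f(A^{\otimes n})\leq f(C\otimes A^{\otimes n})\leq rf(A^{\otimes n})$. Hence
\[
m^n/r\leq f(A^{\otimes n})\leq rM^n .
\]
By Lemma~\ref{lem:additive}, this applies to $f=\nrank$ and to $f=\nsub$. Taking $n$th roots and letting $n\to\infty$, the first choice gives $M\geq\arank(A)$ and the second gives $m\leq\asub(A)$. So each of the closed sets
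\[
\{h\in K:h(A)\geq\arank(A)\}\qquad\text{and}\qquad\{h\in K:h(A)\leq\asub(A)\}
\]
meets every $K_C$. By Lemma~\ref{lem:core}\ref{core:meet}, each of them meets $K_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
For $\phi\in\spec$, inequality~\eqref{eq:sandwich} gives $\nsub(A^{\otimes n})\leq\phi(A)^n\leq\nrank(A^{\otimes n})$, and therefore
\begin{equation}
\label{eq:weak}
\asub(A)\leq\phi(A)\leq\arank(A).
\end{equation}
By Lemma~\ref{lem:extreme}, the function $h\mapsto h(A)$ attains its maximum and its minimum on $K_\infty\subseteq\RR^{\M}$ at extreme points $\phi_{\max}$ and $\phi_{\min}$. These belong to $\spec$ by Proposition~\ref{prop:multiplicative}. They satisfy $\phi_{\max}(A)\geq\arank(A)$ and $\phi_{\min}(A)\leq\asub(A)$, by Proposition~\ref{prop:growth} if $A\neq0$, and because all four numbers vanish if $A=0$. So both bounds in~\eqref{eq:weak} are attained.
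\end{proof}

\begin{remark}
The core cannot be replaced by $K$ in Proposition~\ref{prop:multiplicative}. By~\eqref{eq:sandwich}, $\nsub$ is the pointwise smallest state, so it is an extreme point of $K$. However, it is not multiplicative. The matrix $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has $\nsub(A)=1$, whereas the two middle rows and columns of $A\otimes A$ form $\id_2$.
\end{remark}

\section{Some spectral points obtained from the proof}
\label{sec:points}

We finish with a consequence of the fact that the convexity of $K$ was never used.

\begin{corollary}
\label{cor:ratios}
For every $A\in\M$, the maximum and the minimum in Theorem~\ref{thm:duality} are attained at spectral points that lie in the pointwise closures of
\[
\left\{B\mapsto\frac{\nrank(C\otimes B)}{\nrank(C)}: C\neq0\right\}
\qquad\text{and}\qquad
\left\{B\mapsto\frac{\nsub(C\otimes B)}{\nsub(C)}: C\neq0\right\},
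\]
respectively.
\end{corollary}
\begin{proof}
The construction of $\phi_{\max}$ in Section~\ref{sec:duality} uses only that $K$ is a compact set of states, that every shift maps it into itself, and that it contains $\nrank$. The closure of $\{T_C\nrank:C\neq0\}$ has these three properties, since the shifts are continuous, $T_DT_C=T_{C\otimes D}$ and $T_{\id_1}\nrank=\nrank$. We may therefore use it in place of $K$. The same argument with $\nsub$ applies to $\phi_{\min}$.
\end{proof}

\end{document}
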